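# The Speedup of Multi-Agent TD Learning under State-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference (TD) learning with $N$ agents is known to achieve an $N$-fold speedup despite communication delays, provided that the delays are independent of the agents' trajectories. We study delays that may be unbounded and may depend on these trajectories in any causal way. Different agents remain independent, and states are observed through features and rewards. For every law of the delays, we define an effective number of agents $N_{\rm eff}$ through a convex program. Once $N_{\rm eff}$ exceeds a logarithmic threshold, a batch TD method attains mean-square error $\tilde O(\tau/(N_{\rm eff}T))$ at time $T$ on all chains with mixing time $\tau$. No algorithm improves on this rate by more than logarithmic factors on all chains with mixing time $3\tau$. We evaluate $N_{\rm eff}$ in two settings. If the average delay is at most $\tau_{avg}$, its worst-case order is $\min\{N,\,T^3/(\tau_{avg}^2(\tau+\tau_{avg}))\}$. If the gaps between contacts with the server are i.i.d. with tail exponent $\beta\in(1/2,1)$, it grows as $N^{2-1/\beta}$ until it saturates. For $\beta<1/2$, the worst-case speedup of any algorithm is at most logarithmic.

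## I. Introduction

A main reason to run many agents in reinforcement learning (RL) is the hope that $N$ agents will learn $N$ times faster than one. For policy evaluation under Markovian sampling, this linear speedup has been proved [1], [2], building on the single-agent theory of [3], [4]. Dal Fabbro, Adibi, Mitra and Pappas [5] showed that it survives bounded up-link delays, and raised the question of random and unbounded ones. Delay-adaptive methods, with bounds stated in terms of the average delay, were proposed in [6], [7]. They parallel results in asynchronous optimization such as [8].

These analyses of delayed updates treat the time stamp of a message as a fixed index of a Markov chain. This is justified when delays are independent of trajectories. In RL, however, the state of an agent often determines the quality of its link. A robot loses coverage because of where it has gone, and a sensor falls silent because of the energy it has spent. The network then decides which observations the server sees, in the same biased way for every agent. Averaging over agents cannot remove such a bias. We therefore ask: *given the statistics of the delays, how much speedup can be guaranteed when their dependence on the trajectories is unknown?*

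Related effects are known in other settings. Glynn and Heidelberger [9] analyzed the bias caused by a deadline in parallel simulation, and Dahan et al. [10] study data-dependent delays in asynchronous stochastic gradient descent. Minimax rates are known for data missing not at random [11] and for corrupted batches [12]. To our knowledge, no earlier work determines the attainable speedup as a function of the delay law.

**Contributions.** We first show that a state-dependent delay of a single step can make the algorithm of [5] diverge. We then propose `GatedTD`, which weights each observation according to the delays seen one mixing time *before* it was collected. Our main result, Theorem 1, shows that this principle is minimax optimal for *every* law of the delays. Optimality is up to logarithmic factors and a factor of three in the mixing time. It holds for independent agents, in the regime where the speedup is at least logarithmic. Corollaries 1 and 2 give explicit rates under an average-delay constraint and under heavy-tailed outages. In the second case, the optimal speedup can be a fractional power of $N$. Both rates are attained by one rule that needs no knowledge of the delay law.

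Several of our tools have precedents. Predictable weights are used for inference in adaptive experiments [13], and subsampling is a standard remedy for Markovian data [14]. Deriving a two-point lower bound from the dual of a bias–variance problem follows [15], [16]. Our hard instance uses a drift that cannot be detected from the past, an idea familiar from insider-trading models [17].

## II. System Model and Problem Formulation

We consider $N$ agents that play the same policy in separate copies of a finite Markov decision process. The policy induces an irreducible and aperiodic transition matrix $P$, with stationary distribution $\pi$, and rewards $|R(s)|\le1$. Agent $i$ visits states $s_{i,0},s_{i,1},\dots$, starting from a common state $s_0$. The discount factor is $\gamma\in(0,1)$.

**Policy Evaluation with Linear Function Approximation.** Each state has a feature vector $\phi(s)\in\mathbb R^m$, with $\|\phi(s)\|\le1$ and $\mathbb E_\pi[\phi\phi^\top]\succeq\omega I$ for some $\omega\in(0,1]$. At time $k\ge1$, agent $i$ observes
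$$o_{i,k}=\big(\phi(s_{i,k-1}),\,R(s_{i,k-1}),\,\phi(s_{i,k})\big).$$
The TD direction associated with $o=(\phi,r,\phi')$ is
$$g(\theta,o)=b(o)-A(o)\theta,\qquad b(o)=r\phi,\quad A(o)=\phi(\phi-\gamma\phi')^\top .$$
Write $Z(o)=(A(o),b(o))$, and let $\bar Z=(\bar A,\bar b)$ be its stationary mean. In the Euclidean norm on all entries, $\|Z(o)\|\le3$. The goal is to estimate the TD fixed point $\theta^*=\bar A^{-1}\bar b$. A bound $\sigma\ge\max\{1,\|\theta^*\|\}$ is given.

**State-dependent delays.** At time $k$, the newest information from agent $i$ has time stamp $t_{i,k}=k-\tau_{i,k}\in\{0,\dots,k\}$, which is nondecreasing in $k$. The server must answer at a deadline $T$. It then knows the delay sequences $D_i=(\tau_{i,0},\dots,\tau_{i,T})$ and the observations $o_{i,k}$ with $k\le t_{i,T}$.

An *algorithm* is any function of this information, possibly randomized. This covers interactive protocols based on the agents' observations, even with unlimited message sizes and a delay-free down-link, because the server could simulate them.

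Let $\mathcal G_{i,k}$ be the $\sigma$-field generated by the delays of agent $i$ up to time $k$. Let $\mathcal F_{i,k}$ be generated by its delays and its states up to time $k$.

**Assumption 1.** The pairs (trajectory, delay sequence) of different agents are independent, and for all $i$ and $k<T$,
$$\mathbb P(s_{i,k+1}=\cdot\mid\mathcal F_{i,k})=P(s_{i,k},\cdot). \tag{1}$$

Condition (1) says that the link cannot foresee transitions. Every joint law satisfying it can be generated forward in time: first draw the next state from $P$, then draw the next delay given the whole history.

The algorithm `AsyncMATD` of [5] uses the update
$$\theta_{k+1}=\theta_k+\frac\alpha N\sum_{i=1}^Ng(\theta_{t_{i,k}},o_{i,t_{i,k}}),$$
where, in our indexing, terms with $t_{i,k}=0$ are zero. The independence implicit in its analysis cannot be dropped.

**Proposition 1.** For every $\gamma$, there are a three-state chain and delays $\tau_{i,k}\in\{0,1\}$ satisfying Assumption 1 for which `AsyncMATD`, started at $\theta_0=1$, diverges almost surely for all $\alpha>0$ and all $N$.

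*Proof.* Take states $0,1,2$ with features $0,\gamma/2,1$, zero rewards, and $s_0=0$. State $0$ moves to $0$ or $1$ with equal probability, state $1$ moves to $2$, and state $2$ moves to $0$. Let $\tau_{i,k}=1$ if $s_{i,k-1}=2$, and $\tau_{i,k}=0$ otherwise.

The server never uses a transition out of state $2$. Transitions out of $0$ give $g=0$, and transitions out of $1$ give $g=\gamma^2\theta/4$. Hence $\theta_k$ never decreases, and it increases by at least $\alpha\gamma^2/(4N)$ infinitely often. ∎

Discarding the stale directions does not help here, since the fresh ones cause the same growth.

**Objective and Challenges.** We fix arbitrary laws $\mathcal L_1,\dots,\mathcal L_N$ for $D_1,\dots,D_N$. We seek the smallest mean-square error that can be guaranteed over all chains and all couplings allowed by Assumption 1.

Part of the difficulty is a real loss of information. Suppose that the rewards are independent signs with mean $\rho$, and that the link works exactly when their running sum is zero. A delivered string is balanced, so it is equally likely under $\rho$ and $-\rho$. By symmetry, so is the silence that follows it. No number of agents can then determine the sign of $\rho$. We need to quantify this loss for a delay law that has no stationarity, moment or renewal structure.

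## III. Main Results

**Assumption 2.** The integer $\tau\ge1$ satisfies $\max_s\|P^{\tau-1}(s,\cdot)-\pi\|_{TV}\le1/(NT)$.

As in [5], we call $\tau$ the mixing time, although it includes a factor logarithmic in the precision. Let $\mathcal P(\tau)$ be the class of all instances of Section II that satisfy Assumptions 1 and 2 and have $D_i\sim\mathcal L_i$. By *speedup* we mean the factor by which the mean-square error falls below the single-agent rate $\tau/T$.

We assume $T\ge2\tau$ and set $J=\lfloor T/\tau\rfloor$. We use only the observations $o_{i,j\tau}$, for $1\le j\le J$. Index $j$ of agent $i$ is *delivered* if $j\tau\le t_{i,T}$, and *missing* otherwise.

**Definition 1.** A *gate* is an array of weights $a_{i,j}\ge0$, not all almost surely zero, such that $a_{i,j}$ is $\mathcal G_{i,(j-1)\tau}$-measurable.

Given a gate, `GatedTD` computes
$$W=\sum_{(i,j)\text{ delivered}}a_{i,j},\qquad \hat Z=(\hat A,\hat b)=\frac1W\sum_{(i,j)\text{ delivered}}a_{i,j}Z(o_{i,j\tau}),$$
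with $\hat Z=0$ if $W=0$. Starting from $\theta=0$, the server repeats the batch TD step
$$\theta\leftarrow\Pi_\sigma\big(\theta+\tfrac12(\hat b-\hat A\theta)\big) \tag{2}$$
$\lceil4\log(NT)/(\omega(1-\gamma))\rceil$ times and outputs the result $\hat\theta$. Here $\Pi_\sigma$ is the projection onto the ball of radius $\sigma$. Agents may send their observations or, as in least-squares TD [18], running weighted sums.

Let $a_i=(a_{i,1},\dots,a_{i,J})$, and let $a_i^-$ be its restriction to the missing indices.

**Definition 2.** For a gate $a$, set
$$S=\sum_i\mathbb E\|a_i\|_1,\qquad V=\Big(\sum_i\mathbb E\|a_i\|^2\Big)^{1/2},\qquad B=\sum_i\mathbb E\|a_i^-\|.$$
The *effective number of agents* is
$$N_{\rm eff}=\max_aN(a),\qquad\text{where}\quad N(a)=\frac{S^2}{J\,(V+B)^2}. \tag{3}$$

This number depends only on the delay laws, $\tau$ and $T$. Computing it amounts to minimizing the convex function $V+B$ subject to $S=1$. By the Cauchy–Schwarz inequality, $N_{\rm eff}\le N$, with equality when there are no delays.

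Below, $c$ and $C$ denote positive universal constants whose values may change from line to line.

**Theorem 1.** For all delay laws $\mathcal L_1,\dots,\mathcal L_N$, the following hold.

(a) For every gate $a$ and every instance in $\mathcal P(\tau)$, `GatedTD` satisfies
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{C\sigma^2}{\omega^2(1-\gamma)^2}\left(\frac{\tau\log(NT)}{N(a)\,T}+e^{-N(a)/32}\right). \tag{4}$$

(b) For every algorithm, even one that knows the delay laws, some instance in $\mathcal P(3\tau)$ has
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,\min\left\{1,\ \frac{\tau}{(1-\gamma)^2\max\{1,N_{\rm eff}\}\,T\log(eN)}\right\}. \tag{5}$$

The exponential term in (4) is absorbed by the first term once $N(a)\ge32\log(NT)$.

The best gate may depend on the delay laws. In our two applications, it suffices to use the *threshold gates*
$$a^x_{i,j}=\mathbf 1\{j\le J/2,\ \tau_{i,(j-1)\tau}\le x\},$$
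and the server can choose $x$ from the delays it has seen. For the gate $a^x$, let $W_x$ be the number of selected observations that were delivered. Let $n_{i,x}$ be the number of selected observations of agent $i$ that are missing. Define
$$\Gamma_x=\frac{\sqrt{W_x}+\sum_i\sqrt{n_{i,x}}}{W_x},$$
with $\Gamma_x=\infty$ if $W_x=0$.

**Proposition 2.** Run `GatedTD` with a threshold in $\{0,\dots,T\}$ that minimizes $\Gamma_x$. Then (4) holds on $\mathcal P(\tau)$ with $N(a)$ replaced by $\max_xN(a^x)$.

**Corollary 1 (average delay).** Let $T\ge8\tau$ and $0<\tau_{avg}\le T$, and set
$$N_*=\min\left\{N,\ \frac{T^3}{\tau_{avg}^2(\tau+\tau_{avg})}\right\}.$$
If $\frac1{NT}\sum_i\sum_{k=1}^T\mathbb E[\tau_{i,k}]\le\tau_{avg}$, then $\max_xN(a^x)\ge cN_*$. Conversely, some delay laws satisfying this constraint have $N_{\rm eff}\le CN_*$.

A *renewal link* makes contact at time $0$ and afterwards at i.i.d. positive integer gaps $G$. Its time stamp $t_{i,k}$ is the last contact at or before time $k$.

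**Corollary 2 (heavy-tailed outages).** Let $T\ge8\tau$. Suppose that each $\mathcal L_i$ is the law of a renewal link with $\mathbb P(G>y)=(1+y)^{-\beta}$ for $y=0,1,\dots$. Then, up to constants depending only on $\beta$,
$$N_{\rm eff}\asymp\max_xN(a^x)\asymp\begin{cases}\min\{N,\ T^{2\beta-1}/\tau\},&\beta>1,\\[2pt] \min\{N^{2-1/\beta},\ (T/\tau)^{2\beta-1}\},&1/2<\beta<1,\\[2pt] 1,&0<\beta<1/2.\end{cases}$$

**Discussion:** The expressions in both corollaries change only by constants when $\tau$ is replaced by $\lfloor\tau/3\rfloor$. For $\tau\ge3$, the resulting upper and lower bounds therefore apply to the same class $\mathcal P(\tau)$. We make no claim that the dependence on $\omega$ and $\sigma$ is optimal.

*What limits the speedup.* The term $V$ in (3) is sampling noise, which adds in quadrature across agents. The term $B$ measures the fluctuation that a link can withhold, which adds linearly. Part (b) shows that every delay law admits a causal link that makes this loss unavoidable.

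*Which delay to adapt to.* Usual delay-adaptive rules judge an update by its own staleness, which may depend on its content. A gate looks only at earlier delays, so the selected noise is essentially a martingale. A threshold gate also closes during an outage. This limits the number of selected observations that a link can withhold.

*Comparison with earlier rates.* Suppose that the delays are bounded by $\tau_{max}\le T/2$. Then the gate $a^T$ has $B=0$ and $N(a^T)\ge N/3$. For $N\ge96\log(NT)$, the rate is $\tilde O(\tau/(NT))$, compared with $\tilde O((\tau+\tau_{max})^2/(NT))$ in [5]. For unbounded delays, [7] states the rate $\tilde O(\tau\tau_{avg}/(NT))$ for $N$ up to order $T/(\tau\tau_{avg})$. Corollary 1 allows state dependence, removes $\tau_{avg}$ from the leading term, and shows that the true range of linear speedup is cubic in $T$. Our messages carry more information than the single TD directions used in those works. Our lower bound applies to both kinds of message.

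*Fractional speedup.* Contact gaps with tail exponents below one, over a wide range of time scales, have been measured in mobile networks [19]. If such contacts are independent of the trajectories, the speedup is linear for every $\beta$ in Corollary 2, once $N$ and $T/\tau$ are large enough (see Section V). With the same delay statistics and unknown dependence, $\beta=2/3$ allows only a speedup of about $\sqrt N$.

## IV. Proof of the Main Result

We need two lemmas. The first is a vector Hoeffding inequality in the spirit of [20].

**Lemma 1.** Let $(d_j)$ be a finite martingale difference sequence in a Euclidean space with $\|d_j\|\le6$, and let $(a_j)$ be predictable scalars. For $r,L>0$,
$$\mathbb P\Big(\Big\|\sum_ja_jd_j\Big\|>6r\sqrt{2L},\ \ \sum_ja_j^2\le r^2\Big)\le2e^{-L}.$$

*Proof.* Let $z$ be fixed, and let $d$ have mean zero with $\|d\|\le s$. Then $\|z+d\|^2\le\|z\|^2+2\langle z,d\rangle+s^2$. The right side lies in $[(\|z\|-s)^2,(\|z\|+s)^2]$, and its mean is the midpoint of this interval. Since $y\mapsto\cosh(\eta\sqrt y)$ is increasing and convex,
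$$\mathbb E\cosh(\eta\|z+d\|)\le\cosh(\eta\|z\|)\cosh(\eta s)\le\cosh(\eta\|z\|)\,e^{\eta^2s^2/2}.$$
Iterating gives $\mathbb E\big[\cosh(\eta\|\sum_j a_jd_j\|)\exp(-18\eta^2\sum_j a_j^2)\big]\le1$. Apply Markov's inequality with $\eta=\sqrt{2L}/(6r)$. ∎

The second lemma gives the dual of (3). A *certificate of level $\varepsilon$* is a pair of nonnegative arrays $u_{i,j},v_{i,j}$, each a function of $D_i$, such that:

1. $\sum_i\mathbb E\|u_i\|^2\le1$;
2. $\|v_i\|\le1$, and $v_{i,j}=0$ whenever $j$ is delivered;
3. $\mathbb E[u_{i,j}+v_{i,j}\mid\mathcal G_{i,(j-1)\tau}]\ge\varepsilon$ for all $i,j$.

**Lemma 2.** The largest level of a certificate is $(JN_{\rm eff})^{-1/2}$.

*Proof.* Each $D_i$ takes finitely many values, and we discard those of probability zero. The gates with $S=1$ then form a compact convex set. So do the pairs $(u,v)$ satisfying conditions 1 and 2. Consider the bilinear form
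$$\sum_{i,j}\mathbb E[a_{i,j}(u_{i,j}+v_{i,j})].$$
By the Cauchy–Schwarz inequality, its maximum over $(u,v)$ is $V+B$. Its minimum over $a$ is the smallest value taken by any conditional expectation in condition 3. The minimax theorem completes the proof. ∎

**Outline of the proof.** For (a), we write the delivered noise as a martingale minus its missing tails. These two parts are controlled by $V$ and $B$. For (b), we turn a certificate into a joint law of states and delays. Conditionally on the whole delay sequence, the trajectory receives a drift roughly proportional to $u+v$. Condition 3 lets us make this drift exactly constant given the past, so that (1) holds. The server never sees the part $v$, and the part $u$ is too small to detect.

### A. The upper bound

*From $\hat Z$ to $\hat\theta$.* Let $\lambda=\omega(1-\gamma)$. For $z\in\mathbb R^m$ and a stationary transition $(s,s')$, put $f=\phi(s)^\top z$ and $f'=\phi(s')^\top z$. As in [3],
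$$z^\top\bar Az=\mathbb E[f^2-\gamma ff']\ge\lambda\|z\|^2,\qquad\|\bar Az\|^2\le\mathbb E(f-\gamma f')^2\le2z^\top\bar Az.$$
Hence $\|z-\bar Az/2\|^2\le(1-\lambda/2)\|z\|^2$. On the ball of radius $\sigma$, the directions $\hat b-\hat A\theta$ and $\bar b-\bar A\theta$ differ by at most $2\sigma\|\hat Z-\bar Z\|$. One step of (2) thus maps an error $\delta$ to an error of at most $(1-\lambda/4)\delta+\sigma\|\hat Z-\bar Z\|$. Therefore,
$$\|\hat\theta-\theta^*\|\le\frac\sigma{NT}+\frac{4\sigma}\lambda\|\hat Z-\bar Z\|. \tag{6}$$

*Decomposing the error.* We always have $\|\hat Z-\bar Z\|\le6$, so we may assume $N(a)\ge4$. Rescale the gate so that $S=1$. Define
$$d_{i,j}=Z(o_{i,j\tau})-\mathbb E[Z(o_{i,j\tau})\mid\mathcal F_{i,(j-1)\tau}],$$
$$M_i=\sum_{j}a_{i,j}d_{i,j},\qquad Y_i=\sum_{j\text{ missing}}a_{i,j}d_{i,j}.$$
For each $i$, the $d_{i,j}$ are martingale differences of norm at most $6$, and the weights are predictable. By (1) and Assumption 2, the conditional expectation above is within $6/(NT)$ of $\bar Z$. On the event $W\ge1/4$, this gives
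$$\|\hat Z-\bar Z\|\le4\Big\|\sum_iM_i\Big\|+4\Big\|\sum_iY_i\Big\|+\frac6{NT}. \tag{7}$$
By orthogonality, $\mathbb E\|\sum_iM_i\|^2\le36V^2$.

*Bounding the missing sums.* Let $V_i^2=\mathbb E\|a_i\|^2$. We may assume $V_i>0$. The missing indices form a final segment of $\{1,\dots,J\}$, so $Y_i$ is a difference of two partial sums of $M_i$. Doob's inequality gives $\mathbb E\|Y_i\|^2\le576V_i^2$.

Set $K=\lceil2\log_2N\rceil$ and $L=\log(2J(K+1)N^2)$. Apply Lemma 1 to each of the $J$ deterministic final segments, with each radius $r=2^lV_i/N$, $0\le l\le K$. The union of these events has probability at most $N^{-2}$. By Markov's inequality, so does the event $\|a_i\|>NV_i$.

Outside both events, one of the radii satisfies $\|a_i^-\|\le r\le2\|a_i^-\|+V_i/N$, and $\|Y_i\|\le6r\sqrt{2L}$. On their union we use the Cauchy–Schwarz inequality. This gives
$$\mathbb E\|Y_i\|\le6\sqrt{2L}\,\big(2\,\mathbb E\|a_i^-\|+V_i/N\big)+24\sqrt2\,V_i/N.$$
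Since $\sum_iV_i/N\le V$ and the agents are independent,
$$\mathbb E\Big\|\sum_iY_i\Big\|^2\le\Big(\sum_i\mathbb E\|Y_i\|\Big)^2+\sum_i\mathbb E\|Y_i\|^2\le C\log(NT)\,(V+B)^2. \tag{8}$$

*Bounding the delivered weight.* Write $W=\sum_iW_i$, where $W_i\ge0$ is the contribution of agent $i$. Then
$$\mathbb EW\ge1-\sqrt J\,B\ge1-N(a)^{-1/2}\ge\tfrac12,\qquad\sum_i\mathbb EW_i^2\le JV^2\le1/N(a).$$
We use independence and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$. With $\eta=N(a)/4$,
$$\mathbb P(W<1/4)\le e^{\eta/4}\,\mathbb Ee^{-\eta W}\le\exp\Big(-\frac\eta4+\frac{\eta^2}{2N(a)}\Big)=e^{-N(a)/32}. \tag{9}$$

*Concluding the proof of (a).* We have $(V+B)^2=1/(JN(a))\le2\tau/(N(a)T)$. Combining (6)–(9) gives (4). ∎

*Proof of Proposition 2.* Fix $x\in\{0,\dots,T\}$ and use the unscaled gate $a^x$. Apply Lemma 1, with each $r^2\in\{1,\dots,NJ\}$, to every final segment of every agent. Apply it also to $\sum_iM_i$, which is a martingale sum when the agents are listed one after another. Over all $x$, there are at most $4(NT)^3$ events.

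Take $L=\log(8(NT)^5)$. With probability at least $1-(NT)^{-2}$, the estimate $\hat Z_x$ of every threshold satisfies
$$\|\hat Z_x-\bar Z\|\le12\sqrt{2L}\,\Gamma_x+6/(NT).$$
Note that $\Gamma_x\ge(NT)^{-1/2}$. On this event, the selected estimate therefore has squared error at most $CL\min\{1,\Gamma_x^2\}$, for every $x$.

Now fix the threshold that maximizes $N(a^x)$. We may again assume $N(a^x)\ge4$. For this gate, $V^2=S$, and independence gives $\mathbb E(\sum_i\sqrt{n_{i,x}})^2\le B^2+V^2$. By (9), $\mathbb P(W_x<S/4)\le e^{-N(a^x)/32}$. Hence
$$\mathbb E\min\{1,\Gamma_x^2\}\le C(V+B)^2/S^2+e^{-N(a^x)/32},$$
and (6) completes the proof. ∎

### B. The lower bound

*Preparing the certificate.* Let $\varepsilon=(J\max\{1,N_{\rm eff}\})^{-1/2}$. By Lemma 2, a certificate of level $\varepsilon$ exists. Replace each $u_{i,j}$ by
$$\min\{\varepsilon,\ \mathbb E[u_{i,j}\mid\mathcal G_{i,(j-1)\tau}]\}.$$
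This preserves the three conditions. It also gives $\|u_i\|\le\varepsilon\sqrt J\le1$, so that $\|u_i+v_i\|\le2$. Set
$$q=2\log(eN),\qquad\kappa^2=\frac1{700\,q},\qquad\rho=\frac{\kappa\varepsilon}{\sqrt\tau}.$$

*Two chains.* Let $\xi_1,\xi_2,\dots$ be i.i.d. signs, and put $\xi_k=1$ for $k\le0$. The state is the window $s_k=(\xi_{k-3\tau+2},\dots,\xi_k)$. The signs have mean $0$ in the first chain and mean $\rho$ in the second. Both chains are irreducible and aperiodic, and both are exactly stationary after $3\tau-1$ steps.

Take $\phi\equiv1$ and $R(s)=\zeta\operatorname{sign}(X)$. Here $X$ is the sum of the $\tau$ oldest entries of $s$, $\operatorname{sign}(0)=0$, and $\zeta\in(0,1]$ is chosen below. Then $\theta^*=\mathbb E_\pi[R]/(1-\gamma)$, which is zero for the first chain.

Let $\mathbb E_0$ denote expectation under fair signs. Hölder's inequality with the second and fourth moments gives $\mathbb E_0|X|\ge\sqrt{\tau/3}$. For the second chain, we obtain
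$$\mathbb E_\pi\operatorname{sign}(X)=(1-\rho^2)^{\tau/2}\,\mathbb E_0\sinh\big(|X|\operatorname{artanh}\rho\big)\ge(1-\tau\rho^2)\,\rho\sqrt{\tau/3}\ge\frac{\kappa\varepsilon}2.$$
We can therefore choose $\zeta$ so that the second chain has
$$\theta^*=\Delta:=\min\Big\{1,\ \frac{\kappa\varepsilon}{2(1-\gamma)}\Big\}. \tag{10}$$

*Coupling the chains with the delays.* In the first instance, $\mathbb P_0$, the delays are independent of the fair signs. We construct the second instance, $\mathbb Q$, independently for each agent, and we drop the index $i$.

For $1\le k\le(J-1)\tau$, let $j(k)=\lceil k/\tau\rceil+1$ and
$$w_k=\frac\kappa{\sqrt\tau}\big(u_{j(k)}+v_{j(k)}\big).$$
This is a function of $D$. Since $k-1<(j(k)-1)\tau$, the certificate gives
$$\mathbb E[w_k\mid\mathcal G_{k-1}]\ge\rho,\qquad\sum_kw_k^2\le4\kappa^2,\qquad(J-1)\tau\rho^2\le\kappa^2. \tag{11}$$

First draw the whole sequence $D$ from its prescribed law. Then draw the signs one at a time. Suppose that the law of $(D,\xi_1,\dots,\xi_{k-1})$ has been defined, so that $\bar w_k=\mathbb E_{\mathbb Q}[w_k\mid\mathcal F_{k-1}]$ is defined as well. Given $(D,\xi_1,\dots,\xi_{k-1})$, let $\xi_k$ have mean
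$$\nu_k=\begin{cases}\rho\,w_k/\bar w_k,&\text{if }\bar w_k\ge\rho/3,\\ \rho,&\text{otherwise.}\end{cases} \tag{12}$$
For $k>(J-1)\tau$, set $\nu_k=\rho$. By (11), over the range $k\le(J-1)\tau$,
$$0\le\nu_k\le\max\{3w_k,\rho\},\qquad\sum_k\max\{3w_k,\rho\}^2\le37\kappa^2<\tfrac14. \tag{13}$$
In particular $\nu_k\le1/2$, so the construction is valid.

In both cases of (12), $\mathbb E_{\mathbb Q}[\xi_k\mid\mathcal F_{k-1}]=\rho$. This is exactly condition (1) for the second chain. Thus $\mathbb Q$ describes a causal link, although we drew $D$ first. Both instances belong to $\mathcal P(3\tau)$.

It remains to show that the second case of (12) is rare.

**Lemma 3.** For every $k\le(J-1)\tau$, we have $\mathbb Q(\bar w_k<\rho/3)\le1/N$.

*Proof.* Let $\Lambda=\prod_{l<k}(1+\nu_l\xi_l)$. Given $D$, this is the density of $(\xi_1,\dots,\xi_{k-1})$ with respect to fair signs. For a fair sign $\xi$, $|\nu|\le1/2$ and $|r|\ge2$,
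$$\mathbb E_0(1+\nu\xi)^r=(1-\nu^2)^{r/2}\cosh(r\operatorname{artanh}\nu)\le\exp\big(\tfrac23|r|\nu^2+\tfrac23r^2\nu^2\big)\le e^{r^2\nu^2}.$$
The bounds in (13) depend only on $D$. Successive conditioning therefore gives, for each fixed $D$,
$$\mathbb E_0\Lambda^r\le\exp(37r^2\kappa^2). \tag{14}$$

Fix an atom $H$ of $\mathcal G_{k-1}$. Holding the signs fixed and averaging over $D$ only, define
$$\Lambda_0=\mathbb E[\Lambda\mid H],\qquad\Lambda_1=\frac{\mathbb E[w_k\Lambda\mid H]}{\mathbb E[w_k\mid H]}.$$
Both are mixtures of the densities $\Lambda$. By Jensen's inequality, both satisfy (14) for $|r|\ge2$.

Bayes' rule and (11) give $\bar w_k\ge\rho\Lambda_1/\Lambda_0$ on $H$. Hence $\bar w_k<\rho/3$ implies $\Lambda_0>3\Lambda_1$. Under $\mathbb Q(\cdot\mid H)$, the signs have density $\Lambda_0$, and so
$$\mathbb Q(\bar w_k<\rho/3\mid H)\le3^{-q}\,\mathbb E_0\big[\Lambda_0^{q+1}\Lambda_1^{-q}\big]\le3^{-q}\big(\mathbb E_0\Lambda_0^{2q+2}\big)^{1/2}\big(\mathbb E_0\Lambda_1^{-2q}\big)^{1/2}.$$
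Since $2q+2\le3q$, the right side is at most $3^{-q}\exp(333q^2\kappa^2)\le e^{-q/2}\le1/N$. ∎

*Concluding the proof of (b).* The observation $o_k$ involves only signs with index at most $k-2\tau$. The server's information about one agent is therefore a function of $(D,\xi_1,\dots,\xi_n)$, where $n=\max\{0,t_T-2\tau\}\le(J-1)\tau$.

For $k\le n$, we have $j(k)\tau<k+2\tau\le t_T$. Hence $j(k)$ is delivered and $v_{j(k)}=0$.

A sign of mean $\nu$ has Kullback–Leibler divergence at most $\nu^2$ from a fair sign. The law of $D$ is the same in both instances. By the chain rule, (11), (12) and Lemma 3, agent $i$ contributes a divergence of at most
$$\mathbb E_{\mathbb Q}\sum_{k\le n}\nu_k^2\le9\kappa^2\,\mathbb E\|u_i\|^2+\frac{\kappa^2}N.$$
The sum over all agents is at most $10\kappa^2$. By Pinsker's inequality, the two laws of the server's information are within total variation distance $1/2$.

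Finally, $\hat\theta^2+(\hat\theta-\Delta)^2\ge\Delta^2/2$ for every $\hat\theta$. Integrating against the common part of the two laws shows that one of the two mean-square errors is at least $\Delta^2/8$. Substituting (10) and $J\le T/\tau$ proves (5). ∎

## V. Evaluating the Effective Number of Agents

In this section we prove the two corollaries. Throughout, $T\ge8\tau$. We often use the fact that a delay grows by at most one per step.

**Lemma 4.** Let $x\ge\tau$, and let $S$ be as in Definition 2 for the gate $a^x$. Then
$$\frac1{N(a^x)}\le\frac{2J}S+\frac{6Jx}{\tau S^2}\Big(\sum_i\mathbb P(t_{i,T}<T/2)\Big)^2.$$

*Proof.* Suppose that $j$ is selected and missing. Then $t_{i,T}<j\tau\le T/2$. Also, $t_{i,T}\ge t_{i,(j-1)\tau}\ge(j-1)\tau-x$. Thus $j\tau\in(t_{i,T},\,t_{i,T}+x+\tau]$, which leaves at most $3x/\tau$ indices. It follows that $B\le\sqrt{3x/\tau}\sum_i\mathbb P(t_{i,T}<T/2)$. Since $V^2=S$, the claim follows from (3). ∎

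For a renewal link, define
$$\bar F(y)=\mathbb P(G>y),\qquad h(y)=\mathbb E\min\{G,y\},\qquad\psi(y)=\frac{h(y\vee\tau)}{y\vee\tau},$$
where $\vee$ denotes the maximum. The function $h$ is concave with $h(0)=0$, so $\psi$ is nonincreasing.

**Lemma 5.** Suppose that all agents have renewal links with a common gap law, and that $\bar F(T)>0$. For $\tau\le x\le T/8$,
$$\frac1{N(a^{2x})}\le C\left(\frac{h(T)}{Nh(x)}+\frac{Tx\,\bar F(T/2)^2}{h(x)^2}\right). \tag{15}$$
If $x=0$, or $x\ge\tau$ is an integer, then
$$N_{\rm eff}\le C\left(\frac{Nh(x)}{h(T)}+\frac1{J\bar F(T)^2}\sum_{r=0}^{J-1}\psi(x+r\tau)^2\right). \tag{16}$$

*Proof.* Let $U(t)$ be the expected number of contacts in $[0,t]$. By Wald's identity, the sum of $\min\{G,y\}$ over the gaps starting in $[0,t]$ has mean $U(t)h(y)$. For $y=T\ge t$, this sum lies between $t$ and $2T$. Hence
$$t\le U(t)h(T)\le2T,\qquad 0\le t\le T. \tag{17}$$

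*Proving (15).* The gaps starting in $[0,T/8]$ contain, on average, at least $U(T/8)h(x)$ steps with delay below $x$. All these steps precede $T/4$, and $T/4\le(\lfloor J/2\rfloor-1)\tau$. The first multiple of $\tau$ at or after such a step has delay at most $2x$, so it opens the gate. Each multiple accounts for at most $\tau$ steps. Using (17),
$$S\ge\frac{NT\,h(x)}{8\tau\,h(T)}.$$
If $t_{i,T}<T/2$, some gap starting before $T/2$ exceeds $T/2$. Thus
$$\mathbb P(t_{i,T}<T/2)\le U(T/2)\bar F(T/2)\le2T\bar F(T/2)/h(T).$$
Lemma 4 now gives (15).

*Proving (16).* We build a certificate. Fix an agent and an index $j$. Let $k=(j-1)\tau$, and let $y_j$ be the delay at time $k$. Define
$$\chi=1/\bar F(y_j)+\mathbb E[\text{number of contacts in }(k,k+\tau)\mid\mathcal G_k].$$
Index $j$ is missing if the gap in progress at time $k$ exceeds $T$, or if a gap starting in $(k,k+\tau)$ does. These events are disjoint, and their conditional probabilities sum to $\bar F(T)\chi$.

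The same gaps cover the $\tau$ steps $k,\dots,k+\tau-1$. In conditional expectation, the gap in progress covers at most $h(\tau)/\bar F(y_j)$ of them, and each later gap covers at most $h(\tau)$. Hence $\chi\ge\tau/h(\tau)$. If $y_j\ge\tau$, we also have $\chi\ge1/\bar F(y_j)\ge y_j/h(y_j)$. Together,
$$\mathbb P(j\text{ missing}\mid\mathcal G_k)\ge\bar F(T)/\psi(y_j).$$
Consequently, condition 3 holds for
$$u_j=\varepsilon\,\mathbf 1\{y_j<x\},\qquad v_j=\frac{\varepsilon\,\psi(y_j)}{\bar F(T)}\,\mathbf 1\{y_j\ge x,\ j\text{ missing}\}.$$

Every missing index except possibly the first has $y_j=(j-1)\tau-t_T$. These values are spaced $\tau$ apart, so
$$\|v\|^2\le\frac{2\varepsilon^2}{\bar F(T)^2}\sum_{r=0}^{J-1}\psi(x+r\tau)^2.$$
If $y_j<x$, the $\tau$ steps starting at $(j-1)\tau$ all have delay below $2x$. Hence, by (17),
$$\sum_i\mathbb E\|u_i\|^2\le\frac{N\varepsilon^2U(T)h(2x)}\tau\le\frac{4N\varepsilon^2T\,h(x)}{\tau\,h(T)}.$$
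Take the largest $\varepsilon$ for which both right sides are at most one, and apply Lemma 2. ∎

*Proof of Corollary 1.* Take $x=\tau+16\tau_{avg}$. If the delay at a multiple $k$ of $\tau$ exceeds $x$, then the delays at $k-\tau+1,\dots,k$ all exceed $16\tau_{avg}$. The expected number of such pairs $(i,k)$ is therefore at most $NT/(16\tau)\le NJ/8$. Since $\lfloor J/2\rfloor\ge3J/8$, we obtain $S\ge NJ/4$.

If $t_{i,T}<T/2$, then $\sum_k\tau_{i,k}\ge T^2/8$. Hence $\sum_i\mathbb P(t_{i,T}<T/2)\le8N\tau_{avg}/T$. Lemma 4 gives $N(a^x)\ge cN_*$.

For the converse, let $\ell=\lceil\tau_{avg}/2\rceil$ and $p=\tau_{avg}\ell/(4T^2)$. Use renewal links with $G=T+1$ with probability $p$, and $G=\ell$ otherwise. A long gap starts by time $T$ with probability at most $2pT/\ell=\tau_{avg}/(2T)$. Thus
$$\mathbb E[\tau_{i,k}]\le\ell-1+\tau_{avg}/2\le\tau_{avg}.$$
For $y\le T$, we have $h(y)\le\min\{y,2\ell\}$. It follows that
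$$\sum_{r=0}^{J-1}\psi(r\tau)^2\le\frac{C\ell^2}{\tau(\tau+\ell)}.$$
Apply (16) with $x=0$ and $\bar F(T)=p$. Together with $N_{\rm eff}\le N$, this gives $N_{\rm eff}\le CN_*$. ∎

*Proof of Corollary 2.* Constants may now depend on $\beta$. Let $\beta'=\min\{\beta,1\}$. For $\beta\ne1$ and $y\ge1$, we have $h(y)\asymp y^{1-\beta'}$. If moreover $\beta>1/2$, the sum in (16) is $O((x\vee\tau)^{1-2\beta'}/\tau)$.

*Case $\beta>1$.* Use (15) with $x=\tau$. For the reverse bound, use (16) with $x=0$, together with $N_{\rm eff}\le N$.

*Case $1/2<\beta<1$.* The two bounds become
$$\frac1{N(a^{2x})}\lesssim\frac{(T/x)^{1-\beta}}N+\Big(\frac xT\Big)^{2\beta-1},\qquad N_{\rm eff}\lesssim N\Big(\frac xT\Big)^{1-\beta}+\Big(\frac T{x\vee\tau}\Big)^{2\beta-1}.$$
In the first, take $x=\tau\vee(TN^{-1/\beta}/8)$. In the second, take $x=\lceil TN^{-1/\beta}\rceil$ if $N\le(T/\tau)^\beta$, and $x=0$ otherwise.

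*Case $\beta<1/2$.* For $x=0$, the sum in (16) is $O(JT^{-2\beta})$, so $N_{\rm eff}\lesssim1$. The reverse bound is (15) with $x=T/8$. ∎

For comparison, suppose that the same renewal links are independent of the trajectories. The argument for (17) gives $U(t)\le2t/h(t)$. Hence, for a small constant $c_\beta$ and $T/\tau$ large enough,
$$\mathbb P(t_{i,T}<c_\beta T)\le U(c_\beta T)\bar F(T/2)\le1/2.$$
With probability $1-e^{-cN}$, order $NJ$ indices are then delivered. Conditionally on the delays, their unweighted average has mean-square error $O(\tau/(NT))$. The speedup is thus linear once $N\ge C\log(NT)$, and the losses in Corollary 2 are due to state dependence.

## VI. Conclusion and Future Work

We showed that, under causal state-dependent delays, the speedup of multi-agent policy evaluation is governed by a single convex functional of the delay laws. The characterization holds for independent agents, up to logarithmic factors and a factor of three in the mixing time. It is attained by weighting observations according to earlier delays.

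Three questions remain open. The first is to remove the logarithmic gaps. The second is to treat links that are dependent across agents, as on a shared channel. The third is to determine whether the same rates can be reached when each message is a single TD direction.

## References

[1] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," in *ICML*, 2022.

[2] H. Tian, I. Ch. Paschalidis, and A. Olshevsky, "One-shot averaging for distributed TD(λ) under Markov sampling," arXiv:2403.08896, 2024.

[3] J. Bhandari, D. Russo, and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," in *COLT*, 2018.

[4] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," in *COLT*, 2019.

[5] N. Dal Fabbro, A. Adibi, A. Mitra, and G. J. Pappas, "Finite-time analysis of asynchronous multi-agent TD learning," arXiv:2407.20441, 2024.

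[6] A. Adibi, N. Dal Fabbro, L. Schenato, S. Kulkarni, H. V. Poor, G. J. Pappas, H. Hassani, and A. Mitra, "Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling," in *AISTATS*, 2024.

[7] N. Dal Fabbro, A. Adibi, H. V. Poor, S. R. Kulkarni, A. Mitra, and G. J. Pappas, "DASA: Delay-adaptive multi-agent stochastic approximation," arXiv:2403.17247, 2024.

[8] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *NeurIPS*, 2022.

[9] P. W. Glynn and P. Heidelberger, "Analysis of parallel replicated simulations under a completion time constraint," *ACM Transactions on Modeling and Computer Simulation*, vol. 1, 1991.

[10] T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy, "Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum," arXiv:2605.02043, 2026.

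[11] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth, "Estimation beyond missing (completely) at random," arXiv:2410.10704, 2024.

[12] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," in *ITCS*, 2018.

[13] V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey, "Confidence intervals for policy evaluation in adaptive experiments," *Proceedings of the National Academy of Sciences*, vol. 118, 2021.

[14] D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli, "Least squares regression with Markovian data: Fundamental limits and algorithms," in *NeurIPS*, 2020.

[15] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Annals of Statistics*, vol. 19, 1991.

[16] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[17] K. Back, "Insider trading in continuous time," *Review of Financial Studies*, vol. 5, 1992.

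[18] S. J. Bradtke and A. G. Barto, "Linear least-squares algorithms for temporal difference learning," *Machine Learning*, vol. 22, 1996.

[19] A. Chaintreau, P. Hui, J. Crowcroft, C. Diot, R. Gass, and J. Scott, "Impact of human mobility on opportunistic forwarding algorithms," *IEEE Transactions on Mobile Computing*, vol. 6, 2007.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, 1994.
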